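# Learning Gaussian DAG Models without Edge Strength Bounds: The Price Is the Square of the Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a sparse Gaussian DAG model with equal noise variances whose edges may be arbitrarily weak. Daskalakis, Kandiros and Yao removed the condition number from the sample complexity of this model, but their bound grows polynomially with the inverse of the smallest edge weight. We remove this dependence as well, and show that the *depth* $h$ of the graph takes its place. For any fixed in-degree bound $d\ge2$, estimating the weights with squared error $\eta^2$ per node takes $h^2\tau^2/\eta^4$ samples up to logarithmic factors, where $\tau$ is their out-weight parameter. The number of nodes $n$ enters only through $\log n$. Thus graphs of logarithmic depth can be learned from polylogarithmically many samples, however weak their edges and however large their condition number. Deep graphs can require nearly $h^2$ samples even with in-degree 2 and condition number at most 2. We also show that the tolerable spread of the noise variances is of order $1/h$, and that estimating *every* weight takes exponentially many samples in $h$. When the variables have bounded variances, a polynomial-time algorithm attains the quadratic dependence on depth.

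## 1 Introduction and Background

A linear Gaussian structural equation model with equal noise variances is identifiable from observational data [PB14]. It has become a standard setting in which to ask whether causal structure can be learned from far fewer samples than variables. For a graph with $n$ nodes and in-degree $d$, the usual answer is that $O(d\log n)$ samples suffice.

Daskalakis, Kandiros and Yao [DKY25] observed that this answer hides a polynomial in the condition number, which can grow with $n$. They replaced it with the bound
$$O\big(\max(b_{\min}^{-4},\tau b_{\min}^{-2})\,d\log(n/d)\big).$$
Here $\tau$ is a local quantity, defined below, and $b_{\min}$ is the smallest absolute edge weight.

The parameter $b_{\min}$ has the same defect as the condition number. If $n$ weights are drawn from a standard normal distribution, then $b_{\min}$ is of order $1/n$, and the bound exceeds $n^4$. No algorithm can detect arbitrarily weak edges, so the natural goal is to recover the strong edges and let the weak ones go. In sparse regression and in undirected models this is routine. In a DAG, the analyses above build the ordering by induction, and say nothing once a single node has been misplaced. Can a sparse causal graph be learned in high dimensions with no assumption on its weakest edge?

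We show that the answer is decided by the depth $h$ of the graph. Suppose that the noise variances lie in $[1,1+\rho]$ and that we have $m$ samples. For a fixed in-degree bound $d\ge 2$, the optimal squared error per node is, up to logarithmic factors,
$$\tau\cdot\min\Big\{1,\ h\Big(\rho+\frac1{\sqrt m}\Big)\Big\}.$$

The upper bound follows from a quantitative form of the identifiability theorem. It says that ordering mistakes accumulate only linearly in the depth, on average over the nodes. The lower bound takes most of the work. It uses small networks of weak edges whose randomized orientations conceal the direction of a long path of strong edges.

Section 2 states the results and Section 3 sketches the arguments. The appendices contain complete proofs.

### 1.1 Prior work

Finite-sample guarantees for equal-variance models appear in [GH18, CDW19, GTA22, DKY25], and recently in [SKLP26]. They concern exact recovery and assume a minimum edge weight or a corresponding gap between conditional variances. Loh and Bühlmann [LB14] proved that the true DAG minimizes a weighted least-squares score. This fact is our starting point. Their guarantees depend on the gap between the best and second-best graphs. Van de Geer and Bühlmann [vdGB13] use the same Frobenius loss as we do. They require a fixed proportion of the edges to be strong in every representation of the distribution, and their equal-variance result needs more samples than nodes.

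Without variance restrictions, weak edges rule out uniform consistency [RSSW03]. Zhao [Zha26] studies confidence intervals near one weak edge in that setting. Strieder and Drton [SD23] construct confidence sets under equal variances, in fixed dimension. We know of no published bound for equal-variance models that is uniform over edge strengths and informative when $m\ll n$.

Our algorithm is the residual-variance search of [CDW19, GTA22, DKY25], run in layers as in [GDA20]. Only its analysis is new. Our lower bound combines several known tools:

- priors with matching moments [LNS99, CL11];
- symmetrization and Markov's inequality for polynomials [MP69, NS94];
- the duality between polynomial degree and indistinguishability (see [BIVW16]);
- the hard inputs for recursive majority [JKS03];
- the time reversibility of stationary Gaussian processes [Wei75].

### 1.2 Preliminaries and Problem Settings

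Let $B=(b_{ji})\in\mathbb R^{n\times n}$, and let $G$ have an edge $j\to i$ whenever $b_{ji}\ne0$. We call $B$ *acyclic* if $G$ is a DAG. We observe $m$ independent samples of
$$X_i=\sum_j b_{ji}X_j+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,\sigma_i^2)\ \text{independent}.\tag{1}$$
The covariance matrix is $\Sigma$, the precision matrix is $\Theta=\Sigma^{-1}$, and $\hat{\mathbb E}$ denotes a sample average. Following [DKY25], put
$$\tau(B)=1+\max_j\sum_i b_{ji}^2.$$

The *depth* $h_i$ of node $i$ is the largest number of nodes on a directed path ending at $i$. The depth of $G$ is $\max_i h_i$, and its average depth is $\bar h=\frac1n\sum_i h_i$.

For $d<n$ and $\rho\in[0,1]$, let $\mathcal M(n,d,h,\tau,\rho)$ be the class of models (1) with in-degree at most $d$, depth at most $h$, $\tau(B)\le\tau$, and $1\le\sigma_i^2\le1+\rho$. The equal-variance model is the case $\rho=0$. Nothing is assumed about $b_{\min}$ or the condition number. The loss of an estimate is
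$$\operatorname{Loss}(\hat B)=\frac1n\|\hat B-B\|_F^2 .$$
The letters $c$ and $C$ denote positive absolute constants.

## 2 Results

### 2.1 Information Theoretic Recovery

The following lemma holds for every acyclic estimate, whether or not its ordering agrees with $G$.

**Lemma 2.1 (Stability).** *Let $X$ follow (1), and let $\hat B$ be any acyclic matrix. Put $r_i=X_i-\sum_j\hat b_{ji}X_j$ and*
$$\operatorname{ex}_i=\frac{\mathbb E r_i^2}{\sigma_i^2}-1,\qquad \operatorname{err}_i=\frac{\mathbb E(r_i-\varepsilon_i)^2}{\sigma_i^2}.$$

*(a) We have $\sum_i\operatorname{err}_i\le\sum_i(4h_i-2)\operatorname{ex}_i$.*

*(b) If $S$ is the set of strict ancestors of $i$ in the graph of $\hat B$, then $\operatorname{err}_i\le2\operatorname{ex}_i+4\sum_{j\in S}\operatorname{ex}_j$.*

It is therefore enough to find some acyclic matrix whose residual variances are all small. The following algorithm does so.

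> **Algorithm 1: Estimating the DAG in layers**
>
> **Input:** $m$ samples, the in-degree bound $d$, and a threshold $\theta$.
>
> 1. Set $T=\emptyset$ and $\hat B=0$.
> 2. Repeat for $n$ rounds:
>    - (i) For each $i\notin T$, let $\beta^{(i)}$ minimize $\hat{\mathbb E}(X_i-\beta^\top X)^2$ over vectors $\beta$ supported on at most $d$ nodes of $T$.
>    - (ii) Let $M$ be the set of $i\notin T$ for which the value attained is at most $\theta$.
>    - (iii) For each $i\in M$, set column $i$ of $\hat B$ to $\beta^{(i)}$. Then add $M$ to $T$.
> 3. Output $\hat B$.

For $\delta\in(0,1)$, define
$$\lambda_d=3\sqrt{\frac{(d+1)\log\frac{en}{d+1}+\log\frac2\delta}{m}}.$$

**Theorem 2.2.** *Suppose that the model lies in $\mathcal M(n,d,h,\tau,\rho)$ and that $\lambda_d\le1/4$. Run Algorithm 1 with $\theta=(1+\rho)(1+\lambda_d)^2$, and put $\gamma=\rho+15\lambda_d$. With probability at least $1-\delta$,*
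$$\operatorname{Loss}(\hat B)\le8(d+1)\,\tau\,\bar h\,\gamma.\tag{2}$$
*On the same event, if $d\ge2$,*
$$\max_{i,j}(\hat b_{ji}-b_{ji})^2\le8\tau\gamma\min\{d^h,n\}.\tag{3}$$

The algorithm does not need to know $h$ or $\tau$. Thresholding its output gives a guarantee for the structure.

**Corollary 2.3.** *Fix any $b>0$, and report the edge $j\to i$ when $|\hat b_{ji}|\ge b/2$. Count as a mistake each reported edge that is absent from $G$ (including reversed edges), and each unreported edge of absolute weight at least $b$. On the event of Theorem 2.2, there are at most $32(d+1)\tau\bar h\gamma\,n/b^2$ mistakes.*

Indeed, each mistake contributes at least $b^2/4$ to $\|\hat B-B\|_F^2$.

### 2.2 Information Theoretic Lower Bounds

The dependence on depth in (2) cannot be avoided.

**Theorem 2.4.** *There is an absolute constant $h_0$ with the following property. Let $h_0\le h\le n$, $\tau\ge2$, $\rho\in[0,1]$ and $m\ge1$. For every estimator $\hat B$ there is a model in $\mathcal M(n,2,h,\tau,\rho)$ under which, with probability at least $1/3$,*
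$$\operatorname{Loss}(\hat B)\ge c\,\tau\min\Big\{1,\ h\rho+\frac{h}{\sqrt m\,\log^{10}h}\Big\}.$$
*For $\tau=2$, the model can be chosen with out-degree at most 3 and condition number at most 2.*

Theorems 2.2 and 2.4 together determine the sample complexity.

**Corollary 2.5.** *Let $d\ge2$, $\tau\ge2$, $h_0\le h\le n$ and $0<\eta\le c$. Let $m^*$ be the least sample size at which some estimator has loss at most $\eta^2$ with probability at least $3/4$ throughout $\mathcal M(n,d,h,\tau,0)$. Then*
$$\frac{c}{\log^{20}h}\cdot\frac{h^2\tau^2}{\eta^4}\ \le\ m^*\ \le\ Cd^3\log n\cdot\frac{h^2\tau^2}{\eta^4}.$$

The entrywise bound (3) is exponential in the depth. This too is necessary.

**Theorem 2.6.** *Let $h\ge3$, $n\ge4$ and $\tau\ge2$. For every estimator $\hat B$ there is a model in $\mathcal M(n,2,h,\tau,0)$ under which, with probability at least $1/3$,*
$$\max_{i,j}(\hat b_{ji}-b_{ji})^2\ge c\,\tau\min\Big\{1,\sqrt{\min(2^{h/3},n)/m}\Big\}.$$

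Consider depth $\Theta(\log n)$, with $d$ and $\tau$ fixed. Polylogarithmically many samples then recover the strong edges with $o(n)$ mistakes, while making no mistakes takes $n^{\Omega(1)}$ samples.

### 2.3 Efficient Algorithm with Bounded Variance

Algorithm 1 enumerates $n^{O(d)}$ subsets. Lemma 2.1 does not require $\hat B$ to be sparse, so the enumeration can be replaced by the Lasso when the variances are bounded.

**Theorem 2.7.** *Suppose that the model lies in $\mathcal M(n,d,h,\tau,\rho)$, with $\operatorname{Var}(X_i)\le R^2$ and $1+\sum_j|b_{ji}|\le W$ for all $i$. Assume $\lambda_1\le1$ and put $\lambda'=3R^2W^2\lambda_1$. In step (i), minimize instead over $\beta$ supported on $T$ with $\|\beta\|_1\le W-1$, to additive accuracy $\lambda'$. Use $\theta=1+\rho+2\lambda'$. The resulting algorithm runs in polynomial time, and with probability at least $1-\delta$,*
$$\operatorname{Loss}(\hat B)\le8(d+1)\,\tau\,\bar h\,(\rho+3\lambda').$$

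One may always take $W=1+d\sqrt\tau$. The models in the last sentence of Theorem 2.4 have bounded $R$ and $W$. So the dependence on $h$ and $m$ is optimal here too, up to logarithms.

### 2.4 Discussion and Comparison

**Random graphs.** In the simulations of [DKY25], the node in position $j$ selects each earlier node with probability at most $d/(j+2)$. The expected number of directed paths with $k$ edges is at most $n(d\log(n+1))^k/k!$. So the depth is $O(d\log n)$ with high probability, and a Chernoff bound gives the same for the out-degrees. Theorem 2.2 therefore needs $\operatorname{poly}(d,\log n,1/\eta)$ samples for any bounded weights on such a graph, including weights chosen after the graph is drawn.

**Unequal variances.** A three-node example in [DKY25] shows that a small spread in the noise variances destroys identifiability when edges are weak. Theorems 2.2 and 2.4 measure the damage. For fixed $d\ge2$ and $m\to\infty$, the optimal loss is $\Theta(\tau\min\{1,h\rho\})$, with no logarithmic gap. Here we also use that $\hat B=0$ has loss at most $\tau$.

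**Directed and undirected models.** Both [GTA22] and [DKY25] ask how these two problems compare. Without edge strength bounds, they can be exponentially far apart. Take $h=n$, $\tau=2$ and $\rho=0$ in Theorem 2.4. The precision matrices are sparse and well conditioned, so $O(\log n)$ samples estimate all their entries to any fixed accuracy [CLL11]. Estimating the DAG to a small constant loss takes $n^2/\operatorname{polylog}(n)$ samples.

**What remains open.** We have not determined the logarithmic factors, the dependence on a growing $d$, or the base of the exponential in Theorem 2.6.

## 3 Proof Sketch of the Analysis

### 3.1 Upper bound

Among acyclic matrices, $B$ minimizes the sum of normalized residual variances. If the midpoint of $B$ and $\hat B$ were acyclic, the parallelogram law would force the two matrices to be close. In general the midpoint has cycles. We can, however, average them on one layer of $G$, keep $B$ on the earlier layers, and keep $\hat B$ on the later ones. This hybrid is acyclic. Each layer gives one inequality, and summing them produces the depth.

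### 3.2 Lower bound

Think of an edge of small weight $b$ as carrying a flow $b^2$ in its direction. Correlations reveal the size of the flow on each edge. Variances reveal the net flow at each node, with error about $m^{-1/2}$. A path whose flow rises slowly, stays level and falls slowly is therefore hard to tell from its reversal. This alone gives a bound that is only linear in $h$, because a test can add up the small discrepancies along the path.

To defeat such tests, we route the flow back from the end of the path to its start through many weak networks. A directed route back would close a cycle, so each network must contain edges that point the other way. We place them at random, so that the net flows have the same first $\Theta(\log h)$ moments for both directions of the path. Each network has polylogarithmic size and carries flow $m^{-1/2}/\operatorname{polylog}(h)$. Together the networks conceal the direction of a flow of about $h/\sqrt m$.

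## Appendix A. Proof of Theorem 2.2

### A.1 Proof of Lemma 2.1

For an acyclic matrix $H$, let $Q_H$ be the law of model (1) with coefficients $H$ and the true noise variances. Since $\det(I-H)=1$,
$$0\le2\,\mathrm{KL}(Q_B\|Q_H)=\sum_i\Big(\frac{\mathbb E(X_i-\sum_jH_{ji}X_j)^2}{\sigma_i^2}-1\Big).\tag{4}$$
This is the inequality of [LB14]. The $i$th term is $0$ if column $i$ of $H$ comes from $B$, and $\operatorname{ex}_i$ if it comes from $\hat B$. If the column is the average of the two, the residual is $(r_i+\varepsilon_i)/2$. By the parallelogram law, the term is then $\operatorname{ex}_i/2-\operatorname{err}_i/4$.

(a) Fix $k\ge1$ and let $S=\{i:h_i<k\}$. Take column $i$ of $H$ from $B$ if $h_i<k$, from the average if $h_i=k$, and from $\hat B$ if $h_i>k$.

No edge of $H$ enters $S$ from outside, and the edges inside $S$ are edges of $B$. Every edge with both ends outside $S$ is an edge of $\hat B$, because the true parents of a node of depth $k$ lie in $S$. Hence $H$ is acyclic, and (4) gives
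$$\sum_{h_i=k}\operatorname{err}_i\le2\sum_{h_i=k}\operatorname{ex}_i+4\sum_{h_i>k}\operatorname{ex}_i.$$
When we sum over $k$, the coefficient of $\operatorname{ex}_i$ is $2+4(h_i-1)$.

(b) Take the columns in $S$ from $\hat B$, column $i$ from the average, and all others from $B$. No edge enters $S$ from outside, and the edges inside $S$ belong to $\hat B$. The edges with both ends outside $S$ belong to $B$. So this matrix is acyclic, and (4) is the claim. ∎

### A.2 Analysis of Algorithm 1

We use the following bound [DS01, Theorem II.13]. For $k\le m$, all singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt m$, with probability at least $1-2e^{-s^2/2}$.

Apply this to the whitened samples of each set of $d+1$ variables, and take a union bound. With probability at least $1-\delta$,
$$(1-\lambda_d)^2\,x^\top\Sigma x\le\hat{\mathbb E}(x^\top X)^2\le(1+\lambda_d)^2\,x^\top\Sigma x\quad\text{for all $(d+1)$-sparse }x.\tag{5}$$
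Work on this event. All population quantities below treat $\hat B$ as fixed.

If $T$ contains the parents of $i$, then the true coefficients are feasible in step (i), and $\hat{\mathbb E}\varepsilon_i^2\le\theta$. By induction, node $i$ joins $T$ no later than round $h_i$. Edges of $\hat B$ run from earlier rounds to later ones. So $\hat B$ is acyclic, with depth at most $h$ and in-degree at most $d$.

By (5), every accepted residual satisfies $\mathbb Er_i^2\le\theta/(1-\lambda_d)^2\le1+\gamma$. Thus $\operatorname{ex}_i\le\gamma$ for all $i$.

Let $x^{(i)}$ be column $i$ of $B-\hat B$, so that $r_i-\varepsilon_i=x^{(i)\top}X$. Lemma 2.1 and $\sigma_i^2\le2$ give
$$\sum_i x^{(i)\top}\Sigma x^{(i)}\le8n\bar h\gamma,\qquad x^{(i)\top}\Sigma x^{(i)}\le8\gamma\min\{d^h,n\}.\tag{6}$$
The second bound uses $1+d+\dots+d^{h-1}\le d^h$ for $d\ge2$.

It remains to pass to coefficients. As in [DKY25], the Cauchy–Schwarz inequality gives
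$$y^\top\Theta y\le\sum_i\Big(y_i-\sum_jb_{ji}y_j\Big)^2\le(d+1)\tau\|y\|^2,$$
and we also have $\Theta_{jj}\le\tau$. Hence, for every vector $x$,
$$\|x\|^2\le(d+1)\tau\,x^\top\Sigma x,\qquad x_j^2\le\Theta_{jj}\,x^\top\Sigma x\le\tau\,x^\top\Sigma x.\tag{7}$$
Combining (6) and (7) proves (2) and (3). ∎

## Appendix B. Proof of the Lower Bounds (Theorems 2.4 and 2.6)

We write $P_\Theta$ for the law of $m$ independent samples from $\mathcal N(0,\Theta^{-1})$, and $\mathrm{TV}$ for total variation distance.

### B.1 Comparing Gaussian mixtures

**Lemma B.1.** *Let $\Theta\succeq I/2$.*

*(a) If $\Delta$ is symmetric and $\|\Delta\|_F\le1/4$, then $\mathrm{TV}(P_\Theta,P_{\Theta+\Delta})\le\sqrt m\,\|\Delta\|_F$.*

*(b) Let $\Delta_+$ and $\Delta_-$ be finitely supported random symmetric matrices with $\|\Delta_\pm\|_F\le1/(10\sqrt m)$. If their entries have the same joint moments up to degree $t$, then $\mathrm{TV}(\mathbb EP_{\Theta+\Delta_+},\mathbb EP_{\Theta+\Delta_-})\le2^{1-t}$.*

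*Proof.* Let $\mu_j$ be the eigenvalues of $\Theta^{-1/2}\Delta\Theta^{-1/2}$, so that $\sum_j\mu_j^2\le4\|\Delta\|_F^2$.

(a) The KL divergence is $\frac m2\sum_j(\mu_j-\log(1+\mu_j))\le2m\|\Delta\|_F^2$. Apply Pinsker's inequality.

(b) Let $p$ be the density of $P_\Theta$ at the data $(x_1,\dots,x_m)$. For complex $\zeta$ with $|\zeta|<5$, put
$$p_\zeta^\Delta=p\cdot\prod_j(1+\zeta\mu_j)^{m/2}\exp\Big(-\frac\zeta2\sum_{k=1}^mx_k^\top\Delta x_k\Big),$$
using principal powers. This is analytic in $\zeta$, and $p_1^\Delta$ is the density of $P_{\Theta+\Delta}$. Its Taylor coefficient of order $r$ at $0$ is a homogeneous polynomial of degree $r$ in the entries of $\Delta$. Therefore $\Phi(\zeta)=\mathbb Ep_\zeta^{\Delta_+}-\mathbb Ep_\zeta^{\Delta_-}$ vanishes to order at least $t+1$ at $0$.

For $|\zeta|=2$ we have $|\zeta\mu_j|\le2/5$. Gaussian integration over the data gives
$$\int|p_\zeta^\Delta|=\prod_j\Big(1+\frac{\mu_j^2(\operatorname{Im}\zeta)^2}{(1+\mu_j\operatorname{Re}\zeta)^2}\Big)^{m/4}\le\exp\Big(\frac{25m}{9}\sum_j\mu_j^2\Big)\le2.$$
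By Cauchy's formula,
$$\Phi(1)=\frac1{2\pi i}\oint_{|\zeta|=2}\frac{\Phi(\zeta)\,d\zeta}{\zeta^{t+1}(\zeta-1)}.$$
Hence $\int|\Phi(1)|\le2\cdot2^{-t-1}\cdot4$, and the total variation distance is half of this integral. ∎

### B.2 A reversible path

Fix integers $K\ge1$ and $N\ge2K$, and a number $b>0$ with $\alpha:=Kb^2\le10^{-3}$. Put $q=1/(1-b^2)$ and $V_k=q^{\min(k,K,N+1-k)}$ for $0\le k\le N$. For $1\le k\le N$, let $\nu_k=q$ if $k\le K$ and $\nu_k=1$ otherwise, and set
$$a_k=\sqrt{(V_k-\nu_k)/V_{k-1}}.$$
Note that $a_1=0$. The *spine* is the chain $Z_k=a_kZ_{k-1}+\mathcal N(0,\nu_k)$.

For $z\in\mathbb R^N$, define the forward and backward residuals
$$e_k=z_k-a_kz_{k-1},\qquad e_k'=z_{N+1-k}-a_kz_{N+2-k}.$$

**Lemma B.2.** *The vectors $(Z_1,\dots,Z_N)$ and $(Z_N,\dots,Z_1)$ have the same law, and*
$$F(z):=\sum_{k\le N}e_k^2+b^2\sum_{k\le K}e_k'^2=\sum_{k\le N}e_k'^2+b^2\sum_{k\le K}e_k^2.\tag{8}$$
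*Moreover $a_k^2\le\alpha$ for all $k$. For $K<k\le N+1-K$, the weight $a_k$ equals a constant $a$ with $a^2\ge\alpha/2$.*

*Proof.* By induction, $\operatorname{Var}(Z_k)=V_k$. The correlation of $Z_{k-1}$ and $Z_k$ is nonnegative, and its square is
$$1-\nu_k/V_k=1-q^{-\min(k-1,K,N+1-k)}.$$
These variances and correlations determine a centered Gaussian Markov chain, and they are invariant under reversal.

Equating the two forms of the density gives $\sum_ke_k^2/\nu_k=\sum_ke_k'^2/\nu_k$. Since $1/q=1-b^2$, this rearranges to (8).

For $k\le K$, we have $a_k^2=q(1-q^{1-k})\le q(K-1)b^2\le\alpha$. For $k>K$, we have $a_k^2\le1-q^{-K}$, with equality when $k\le N+1-K$. Finally, $\alpha/2\le1-(1-b^2)^K\le\alpha$. ∎

### B.3 A network that hides its direction

Fix integers $t,L\ge1$. Put $\pi_0=1/(8t^2)$ and $\ell=\lceil\log_2(8t^2)\rceil$.

**The graph.** Take two copies of the complete ternary tree of height $\ell$. Attach a new vertex $u'$ to the root of the first copy and a new vertex $u$ to the root of the second. These two vertices are the *ports*. Join each leaf $p$ of the first copy to its twin by a path with $L$ edges.

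This path, together with the two adjacent tree edges, is *bridge* $p$. Number its edges $0,\dots,L+1$, starting from the side of $u'$. An oriented edge has sign $+1$ if it points from the side of $u'$ to the side of $u$, and sign $-1$ otherwise.

**The orientation.** A *labeling* $s$ assigns $\pm1$ to the vertices of the ternary tree so that each internal label is the sum of its three children's labels. In other words, exactly two children agree with their parent. Given $s$ and a vector $\pi\in[0,1]^{3^\ell}$, orient the graph at random as follows.

- In both trees, the edge joining a vertex $v$ to its parent has sign $s_v$. The port edges have sign $s_{\rm root}$.
- Draw independent $\xi_{p,i}\sim\operatorname{Bernoulli}(\pi_p)$ for $1\le i\le L$. Put $x_{p,i}=s_p\xi_{p,i}$ and $x_{p,0}=x_{p,L+1}=0$. Edge $i$ of bridge $p$ has sign $s_p-2x_{p,i}$.

Every internal tree vertex then has in-degree and out-degree 2. The vertex between edges $i$ and $i+1$ of bridge $p$ has out-degree
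$$1+x_{p,i}-x_{p,i+1}.\tag{9}$$

Call the orientation *blocked* if every bridge has some $\xi_{p,i}=1$. Every cycle, and every path between the ports, contains a whole bridge. So a blocked orientation has no directed cycle and no directed path between the ports.

**Lemma B.3.** *There are finitely supported distributions $\Pi_+$ and $\Pi_-$ on pairs $(s,\pi)$, with $\pi\in[\pi_0,1]^{3^\ell}$ and $s_{\rm root}=\pm1$ respectively, under which $x$ has the same moments up to degree $t$.*

*Proof.* For each sign, consider the convex hull of the moment vectors of $x$, as $(s,\pi)$ ranges over the allowed pairs. Both hulls are compact, and a common point gives the lemma.

Suppose that they are disjoint. A separating hyperplane gives a polynomial $f$ of degree at most $t$ such that $f_s(\pi):=\mathbb E_{s,\pi}f(x)$ satisfies
$$s_{\rm root}\,f_s(\pi)>0\qquad\text{for all $s$ and all }\pi\in[\pi_0,1]^{3^\ell}.$$
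Each $f_s$ is a polynomial of total degree at most $t$. Let $M>0$ be the maximum of $|f_s(\pi)|$ over all labelings $s$ and all $\pi\in[0,1]^{3^\ell}$.

Markov's inequality states that a polynomial $\phi$ of degree at most $t$ with $|\phi|\le M$ on $[0,1]$ has $|\phi'|\le2t^2M$ there. In particular,
$$|\phi(\pi_0)-\phi(0)|\le M/4.\tag{10}$$
Applying (10) to $\phi(y)=f_s((1-y)\pi+y\mathbf 1)$ shows that
$$s_{\rm root}\,f_s(\pi)\ge-M/4\qquad\text{for all $s$ and all }\pi\in[0,1]^{3^\ell}.\tag{11}$$

Call a leaf *pivotal* for $s$ if all labels on its path to the root agree. Every labeling has exactly $2^\ell\ge1/\pi_0$ pivotal leaves. Negating the labels on the path of a pivotal leaf $p$ gives another labeling $s'$. It has the opposite root label and agrees with $s$ on all leaves other than $p$. If $\pi_p=0$, then $x$ has the same law under $s$ and $s'$. Applying (11) to both, we obtain
$$|f_s(\pi)|\le M/4\quad\text{whenever $\pi_p=0$ for some leaf $p$ pivotal for $s$.}\tag{12}$$

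Now choose $(s,\pi)$ with $|f_s(\pi)|=M$. Set each pivotal coordinate of $\pi$ to zero independently with probability $y$, and let $\psi(y)$ be the expected value of $f_s$ at the resulting point. Then $\psi$ is a polynomial of degree at most $t$, it is bounded by $M$ on $[0,1]$, and $|\psi(0)|=M$. By (10), $|\psi(\pi_0)|\ge3M/4$. But (12) gives
$$|\psi(\pi_0)|\le\frac M4+(1-\pi_0)^{2^\ell}M\le\Big(\frac14+\frac1e\Big)M<\frac{3M}4,$$
a contradiction. ∎

Finally, insert a *midpoint* in every edge, and orient both halves like the original edge. We call the result a *gadget*. It has $g=\Theta(3^\ell L)$ vertices.

### B.4 Two indistinguishable ensembles

Given $h\ge h_0$ and $m$, choose
$$t=\lceil\log_2h\rceil+8,\qquad L=8t^2\lceil\log(100h3^\ell)\rceil .$$
Then $3^\ell=O(t^{3.2})$ and $L=O(t^3)$, so $g=O(\log^{6.2}h)$. Next choose
$$N=\lfloor h/2\rfloor,\qquad K=\Big\lfloor\frac h{10g}\Big\rfloor,\qquad b^2=\min\Big\{\frac{1}{1000K},\frac1{10\sqrt{gm}}\Big\}.$$
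If $h_0$ is large enough, then $1\le K\le h/100$ and
$$\alpha=Kb^2\ge c\min\Big\{1,\frac h{\sqrt m\log^{10}h}\Big\}.\tag{13}$$

**The ensembles.** We define a random model for each sign. Its nodes are the $N$ spine nodes and the vertices of $K$ gadgets, with ports $u_k$ and $u_k'$. *All noise variances equal 1.* For sign $+$, the edges are as follows.

1. Orient the gadgets independently using $\Pi_+$, conditioned on all of them being blocked. Give each gadget edge weight $b$.
2. Spine node $k$ has conditional mean $a_kz_{k-1}$. If $k\le K$, it also receives an edge of weight $b$ from $u_k$.
3. Port $u_k'$ has conditional mean $be_k'$, which involves at most two spine nodes.
4. Fix a topological order of the graph built so far. Whenever a gadget vertex has two parents in its gadget, join these parents by an edge of weight $b^2$, directed along that order.

For sign $-$, use $\Pi_-$ in step 1 and mirror steps 2 and 3. Thus spine node $N+1-k$ has conditional mean $a_kz_{N+2-k}$, plus an edge of weight $b$ from $u_k'$ if $k\le K$. Port $u_k$ has conditional mean $be_k$.

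The order in step 4 exists. A directed cycle would have to lie inside a gadget or cross one from port to port, and blocking excludes both.

The parents joined in step 4 are midpoints. Before that step, each midpoint has one parent and one child, so it meets at most one new edge. Hence all in-degrees are at most 2, and all out-degrees are at most 3. Every weight is at most $\sqrt\alpha$ in absolute value. So $\|B\|_{\rm op}\le\sqrt{6\alpha}<0.08$, and the spectrum of $\Theta$ lies in $[0.84,1.17]$.

**Proposition B.4.** *The laws of the $m$ samples under the two ensembles are within total variation distance $1/20$.*

*Proof.* Write $y_v$ for the coordinate of gadget vertex $v$. The quadratic form of $\Theta$ is the sum of the squared structural residuals. For sign $+$, the spine nodes and the ports $u_k'$ contribute
$$\sum_{k\le K}(e_k-by_{u_k})^2+\sum_{k>K}e_k^2+\sum_{k\le K}(y_{u_k'}-be_k')^2 .$$

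Consider a gadget vertex with two parents $v_1,v_2$ in its gadget. Its squared residual contains the cross term $2b^2y_{v_1}y_{v_2}$. Suppose that step 4 adds $v_1\to v_2$, and let $w$ be the other parent of $v_2$. The squared residual of $v_2$ is then
$$(y_{v_2}-by_w)^2-2b^2y_{v_1}y_{v_2}+\big(2b^3y_wy_{v_1}+b^4y_{v_1}^2\big).$$
So the cross term cancels. Collect the last brackets into a quadratic form $y^\top Ey$. The whole form is
$$F(z)-2b\sum_{k\le K}(y_{u_k}e_k+y_{u_k'}e_k')+\sum_v(1+b^2o_v)y_v^2-2b\sum_{\{v,w\}}y_vy_w+y^\top Ey.\tag{14}$$
The last sum runs over the undirected edges of step 1. The number $o_v$ counts the edges of weight $b$ leaving $v$. It equals 1 at ports and midpoints, equals 2 at internal tree vertices, and is given by (9) at all other vertices.

By (8), the same expression (14) holds for sign $-$. Thus, for both signs,
$$\Theta=\Theta_0+b^2\sum_{k\le K}D_k+E .$$
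Here $\Theta_0$ is deterministic. The matrix $D_k$ is diagonal and supported on gadget $k$, with entries $x_{p,i}-x_{p,i+1}\in\{0,\pm1\}$. Neither $\Theta_0$ nor the linear map from $x$ to $D_k$ depends on the sign.

Step 4 adds at most $Kg$ edges, and they contribute to distinct entries of $E$. Therefore
$$m\|E\|_F^2\le3mKgb^6=3\alpha\cdot gmb^4\le3\cdot10^{-5}.$$
Since also $b^2\le10^{-3}$, we have $\Theta_0+b^2D\succeq I/2$ for every diagonal $D$ with entries in $[-1,1]$.

We now pass from one ensemble to the other in three steps.

- *Delete $E$.* By Lemma B.1(a), each ensemble moves by at most $0.01$.
- *Drop the conditioning.* Without it, some bridge has all $\xi_{p,i}=0$ with probability at most $K3^\ell e^{-\pi_0L}\le0.01$. So each ensemble moves by at most another $0.01$.
- *Replace $\Pi_+$ by $\Pi_-$, one gadget at a time.* Condition on all the other gadgets. We have $\|b^2D_k\|_F\le b^2\sqrt g\le1/(10\sqrt m)$. By Lemmas B.3 and B.1(b), each replacement costs at most $2^{1-t}$. Together they cost $K2^{1-t}\le0.01$.

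The total is at most $0.05$. ∎

### B.5 Proof of Theorem 2.4

**Introducing $\tau$.** The following step adapts the triangle ensemble of [DKY25]. Let $J$ be the set of even $j$ with $K+2\le j\le N-K-1$. For large $h$, we have $h/5\le|J|\le h/4$.

For each $j\in J$, add an independent observed source $\omega_j\sim\mathcal N(0,1)$, and replace $Z_j$ by $\tilde Z_j=Z_j+\frac{\sqrt\tau}2\omega_j$. This transformation of the data is the same for both signs, so it does not increase total variation. For sign $+$, the affected equations become
$$\tilde Z_j=aZ_{j-1}+\tfrac{\sqrt\tau}2\omega_j+\varepsilon_j,\qquad Z_{j+1}=a\tilde Z_j-\tfrac{a\sqrt\tau}2\omega_j+\varepsilon_{j+1}.$$
For sign $-$, the indices $j-1$ and $j+1$ exchange roles.

In-degrees remain at most 2. We have $\tau(B)\le\tau$, since $1+\frac\tau4(1+a^2)\le\tau$ and $1+3\alpha\le2$. The resulting *block* has $N+Kg+|J|\le h$ nodes, so its depth is at most $h$.

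The coefficient of $\omega_j$ in the equation of $Z_{j+1}$ is $-a\sqrt\tau/2$ for sign $+$ and $0$ for sign $-$. The two vectors formed by these coefficients are at squared distance $|J|a^2\tau/4\ge h\alpha\tau/40$.

**Many blocks.** Take $\lfloor n/h\rfloor$ independent blocks with independent uniform signs, and pad with isolated nodes. Given $\hat B$, guess each sign by choosing the nearer of the two coefficient vectors.

By Proposition B.4, each guess is wrong with probability at least $0.475$. So at least a fifth of the guesses are wrong with probability at least $(0.475-0.2)/0.8>1/3$. Each wrong guess contributes at least $h\alpha\tau/160$ to $\|\hat B-B\|_F^2$. On this event,
$$\operatorname{Loss}(\hat B)\ge\alpha\tau/1600.\tag{15}$$
The probability is an average over the ensemble, so the same bound holds for some fixed model in it. With (13), this gives the term involving $m$.

**The term involving $\rho$.** Suppose $\rho>0$. Use the spine alone, with its noise variances $\nu_k$ and with
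$$N=\lfloor h/2\rfloor,\qquad K=\lfloor h/100\rfloor,\qquad b^2=\min\{\rho/2,\ 1/(1000K)\}.$$
Then $q\le1+\rho$ and $\alpha\ge c\min\{1,h\rho\}$. By Lemma B.2, the forward and backward models have the same distribution. The two steps above apply unchanged and give (15) again. The larger of the two lower bounds is at least their average, which proves the stated inequality.

**The case $\tau=2$.** Omit the sources $\omega_j$, and use the coefficient of $Z_j$ in the equation of $Z_{j+1}$. It equals $a$ or $0$ according to the sign, so (15) still holds. These models have out-degree at most 3 and condition number at most 2. ∎

### B.6 Proof of Theorem 2.6

Let $k\ge0$ be the largest integer with $3k+3\le h$ and $2^{k+2}\le n$. Then $2^k\ge\min(2^{h/3},n)/8$. Put
$$\alpha=\tfrac1{10}\min\{1,\sqrt{2^k/m}\},\qquad V_j=\exp(\alpha2^{j-k})\quad(0\le j\le k).$$

**A reversible tree.** Generate variables on a complete binary tree of height $k$, from the leaves upward. The leaves are independent $\mathcal N(0,V_0)$. If siblings $Y_1,Y_2$ have height $j$ and $V=V_j$, the vertex above them is
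$$Y=\sqrt{V-1}\,Y_1+\sqrt{1-1/V}\,Y_2+\mathcal N(0,1).$$
By induction, the siblings are independent with variance $V$, and $\operatorname{Var}(Y)=V^2=V_{j+1}$. Gaussian conditioning gives
$$Y_1\mid Y\sim\mathcal N\Big(\tfrac{\sqrt{V-1}}{V}\,Y,\ 1\Big),\qquad Y_2\mid Y,Y_1\sim\mathcal N\Big(\sqrt{1-1/V}\,\big(Y-\sqrt{V-1}\,Y_1\big),\ 1\Big).$$
Given a vertex, its subtree is independent of the rest of the tree. So, given the root, the tree can also be generated downward, with in-degree at most 2 and all noise variances equal to 1.

**Two models.** Take two such trees, with roots $U$ and $U'$, and one more node $Z$. Put $a^2=1-1/V_k\ge\alpha/2$. In model $+$, generate the first tree upward, set
$$Z=aU+\mathcal N(0,1),\qquad U'=aZ+\mathcal N(0,1),$$
and generate the second tree downward. Model $-$ is the mirror image. The chain $(U,Z,U')$ is stationary and Gaussian, hence reversible. So the two models have the same distribution.

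In each model, only the $2^k$ sources have noise variance different from 1. Reset these variances to 1. For $m$ samples, the KL divergence from the original model to the new one is at most
$$m2^k(V_0-1)^2/4\le m\alpha^22^{-k}\le1/100.$$
By Pinsker's inequality, the two resulting equal-variance models are within total variation distance $0.15$.

Add a source $\omega$ at $Z$ as in Section B.5. Each model now has $2^{k+2}$ nodes, in-degree at most 2, and depth at most $3k+3$. Every node other than $\omega$ has at most three outgoing edges, each of squared weight at most $e^\alpha-1<1/3$. So $\tau(B)\le\tau$. Pad with isolated nodes.

The coefficient of $\omega$ in the equation of $U'$ is $-a\sqrt\tau/2$ in one model and $0$ in the other. Under one of the two, any estimator has squared error at least $a^2\tau/16\ge\alpha\tau/32$ on this entry, with probability at least $(1-0.15)/2>1/3$. ∎

## Appendix C. Analysis of the Efficient Algorithm (Theorem 2.7)

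Apply (5) with $d=1$ to the variables $X_i\pm X_j$. By polarization, with probability at least $1-\delta$, we have $|\hat{\mathbb E}X_iX_j-\Sigma_{ij}|\le3R^2\lambda_1$ for all $i,j$. Hence
$$|\hat{\mathbb E}(x^\top X)^2-x^\top\Sigma x|\le\lambda'\qquad\text{whenever }\|x\|_1\le W.$$

If $T$ contains the parents of $i$, the true coefficients are feasible and have empirical error at most $1+\rho+\lambda'$. The approximate minimizer is therefore accepted. As in Section A.2, every node joins $T$ and $\hat B$ is acyclic.

Every accepted residual has variance at most $1+\rho+3\lambda'$. Lemma 2.1(a) and (7) now give the stated bound. The algorithm solves at most $n^2$ convex quadratic programs. ∎

## Appendix D. Discussion and Extension

**Unknown $\rho$ and unknown scale.** The threshold can be removed from Algorithm 1. In each round, add only the node with the smallest empirical error, as in [CDW19]. Some node outside $T$ always has all its parents in $T$, so this smallest error is at most $\theta$ on the event (5). The proof of (2) is unchanged. This version uses only $d$ and is invariant under a common rescaling of the variables.

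**Nonlinear models.** Suppose that $X_i=f_i(X_{\mathrm{pa}(i)})+\varepsilon_i$ with independent Gaussian noise. Any acyclic system of measurable regression functions defines a probability density, so (4) still holds. The proof of Lemma 2.1 therefore applies to every acyclic system $\hat f$ with square-integrable residuals, with $\operatorname{err}_i=\mathbb E(\hat f_i-f_i)^2/\sigma_i^2$.
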